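# The Price of a Deadline in Observation Mode Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a non-deterministic system with $n$ states that must be steered to a target within $k$ steps, at minimum worst-case sensing cost. Without the deadline, the belief construction gives an optimal controller with at most $2^n$ states. We determine the worst-case size of deterministic controllers under a deadline, up to polynomial factors, for systems with polynomially many observation modes. Exact optimality takes $4^n$ states. If the deadline and the cost may be exceeded by fixed factors $\alpha,\beta\ge1$, not both equal to 1, the size is $2^{3n/2}$ when $1/\alpha+1/\beta>1$, and $2^n$ otherwise. The lower bounds are unconditional and use polynomially many actions and a single one-bit sensor of unit cost. Under the Strong Exponential Time Hypothesis, the running time $k2^n$ of Bellman–Ford on beliefs has optimal exponent for every deadline bound $2^{\kappa n}$, $0<\kappa\le1$. Our examples also show that the bounded-time algorithm of Tesařová, Svoreňová, Barnat and Černá cannot in general return an optimal strategy in its stated form.

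## I. Introduction

A robot that pays for its sensor readings can often save energy by taking a longer route that is safe without them. A deadline limits this exchange. The right decision then depends on the remaining time as well as on what the robot knows about its state. We ask how much this adds to the size of a controller and to the time needed to find one.

Partial observation is usually handled by tracking the *belief*, the set of states consistent with the readings so far. The exponential price is unavoidable: reachability games with partial observation are EXPTIME-complete [6], [14] and need exponential memory [4]. Priced observations were studied in [7] for infinite horizons, and in [3] for a controller that can pay to learn the exact state. Tesařová, Svoreňová, Barnat and Černá [16] allow arbitrary priced observation modes. They minimize the worst-case cost of satisfying a co-safe formula, using a Dijkstra-type algorithm on beliefs when there is no deadline and a Bellman–Ford-type algorithm when there is one. For reachability, these take about $2^n$ and up to about $4^n$ steps. The classical lower bounds do not say whether this gap is necessary.

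In this work we show that it is necessary for memory and, assuming the Strong Exponential Time Hypothesis (SETH), for time. We also determine what approximation saves. The answer depends on the *width* $w$ of the system, the largest size of a second-largest observation class over all modes. Always $w\le n/2$. For polynomially many modes, the following bounds are tight up to factors polynomial in $n$.

| Fixed slack: $\alpha$ on the deadline, $\beta$ on the cost | Worst-case controller size |
|---|---|
| $\alpha=\beta=1$ | $4^n$, already for $w=O(\log n)$ |
| $(\alpha,\beta)\ne(1,1)$ and $1/\alpha+1/\beta>1$ | $2^{n+w}$, hence $2^{3n/2}$ in general |
| $1/\alpha+1/\beta\le1$ | $2^n$ |

The first two rows and the time bound are the contribution. The last row follows from known ideas: adding the two criteria [12], and counting in binary with subsets of states (see, e.g., [15]).

The closest earlier results concern explicitly given graphs. Brihaye and Goeminne [5] show that reachability games with two costs need memory, because the controller must compensate for earlier choices of its opponent. Kociumaka and Polak [11] prove Bellman–Ford optimal for hop-bounded paths under the APSP and Min-Plus Convolution hypotheses, and Abboud et al. [1] give SETH bounds for bicriteria paths. These reductions are free to choose the graph and to use large weights. Here the graph must arise from about $\log_2$ as many system states, and every unit of cost must be a reading that the controller cannot avoid.

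We borrow the compensation pattern, and the device from [11] of comparing two numbers through two opposite budgets. Our approximate lower bound adapts the labeling used for deterministic approximate counting by Ajtai et al. [2] and Wang [17]. The matching upper bound uses the random levels of skip lists [13].

Sec. II and III give the model and the problems. Sec. IV constructs small controllers. Sec. V and VI prove the lower bounds on size and time. Sec. VII applies the results to [16] and to full disclosure.

## II. Preliminaries

### A. System with observation modes

We write $O^*(\cdot)$ to hide factors polynomial in the input length. Logarithms are binary.

**Definition 1 (System).** A system has a set $S$ of $n$ states, an initial state $s_{\rm init}$, a non-empty target $G\subseteq S\setminus\{s_{\rm init}\}$, a finite set $A$ of actions, and non-empty successor sets $T(s,a)\subseteq S$. It also has a finite set $M$ of modes. Mode $m$ has a cost $g_m\ge0$ and an observation function $\gamma_m$ on $S$, whose non-empty fibers are its *classes*.

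In each step a strategy chooses $(a,m)$ from the past readings. The system moves to some $s'\in T(s,a)$, the cost $g_m$ is charged, and $\gamma_m(s')$ is read. The strategy *meets* $(k,c)$ if every run enters $G$ within $k$ steps, at total cost at most $c$ up to that point. The pair $(k,c)$ is then *feasible*. We omit the constant cost of the initial mode used in [16].

For each mode, fix a largest class and call the other classes *minor*. The *width* is the maximum size of a minor class, or 0 if there is none. A *one-sensor system* has two modes: a blind mode of cost 0 that always reads 0, and a sensor of cost 1 that reads 0 or 1.

**Definition 2 (Controller).** A controller is a strategy given by a finite set of memory states, one of them initial. Each memory state determines the choice $(a,m)$ and, together with the reading, the next memory state. The *size* is the number of memory states. It includes any memory spent on tracking beliefs.

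### B. Specification

A syntactically co-safe LTL formula reduces to reachability by a product with a deterministic automaton [16]. Our upper bounds apply to this product, with $n$ and $w$ measured there. Our lower bounds use only the formula $\mathbf F\star$.

### C. Belief game

A belief is a subset of $S\setminus G$, initially $\{s_{\rm init}\}$. The successors of $b\neq\emptyset$ under $(a,m)$ are the non-empty intersections of $T(b,a)\setminus G$ with the classes of $m$. If there are none, the only successor is the terminal belief $\emptyset$. A strategy meets $(k,c)$ exactly when all its plays in this game reach $\emptyset$ within $k$ steps and at cost at most $c$.

We use the following result [16, Prop. 1 and 2], an instance of Knuth's generalization of Dijkstra's algorithm [10].

**Fact 1.** Consider a finite reachability game with non-negative weights on the controller's choices. If the target can be forced, then a memoryless strategy forces it with minimum worst-case total weight. Such a strategy can be computed in time near-linear in the size of the game.

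## III. Problem Formulation

The bounded problem of [16] asks for a strategy that meets $(k,c)$ with the least possible $c$. We study two questions about it.

**Problem 1 (Controller size).** Fix $\alpha,\beta\ge1$. Given that $(k,c)$ is feasible, how large can the smallest controller meeting $(\alpha k,\beta c)$ be?

**Problem 2 (Synthesis time).** How fast can one decide whether $(k,c)$ is feasible, with numbers given in binary?

A lower bound for Problem 1 remains valid when $c$ is lowered to the optimal cost for deadline $k$, since the requirement only becomes stronger.

## IV. Upper Bounds on Controller Size

Throughout this section, $(k,c)$ is feasible. If $c=0$, delete the paid modes and minimize time by Fact 1. This gives an exact controller of size at most $2^n$, so we assume $c>0$.

### A. Constructing an exact controller

Let $V_t(b)$ be the least worst-case cost of reaching $\emptyset$ from $b$ within $t$ steps. Then $V_t(\emptyset)=0$, and for $b\ne\emptyset$,
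$$V_0(b)=\infty,\qquad V_t(b)=\min_{(a,m)}\Big(g_m+\max_{b'}V_{t-1}(b')\Big),\tag{1}$$
where $b'$ ranges over the successors. The values are non-increasing in $t$. They are constant for $t\ge2^n-1$, because the strategy of Fact 1 cannot repeat a belief.

The controller $C_0$ has memory states $(b,t)$ and starts with $t=\min(k,2^n-1)$. In $(b,t)$, it takes the least $\tau$ with $V_\tau(b)=V_t(b)$ and makes a minimizing choice in (1) for $V_\tau(b)$. It then moves to $(b',\tau-1)$, where $b'$ is the new belief.

**Proposition 1** (cf. [5, Prop. 3.3])**.** $C_0$ meets $(k,c)$, has size at most $4^n$, and repeats no belief on any play.

*Proof.* In each step, $t$ drops by at least 1 and $V_t(b)$ drops by at least the cost paid. Hence $C_0$ meets $(k,c)$. If $b$ recurred with counter $t'$, we would have $t'<\tau$ and $V_{t'}(b)\le V_\tau(b)$, contradicting the choice of $\tau$. ∎

### B. Constructing a compressed controller

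Fix $0<\varepsilon\le1$. Call one of the two resources, time or cost, *rigid*, and the other *soft*. Let $B\in\{k,c\}$ be the soft budget. We respect the rigid budget and exceed $B$ by at most $\varepsilon B$.

Every reachable state $z=(b,t)$ of $C_0$ carries the two labels $t$ and $V_t(b)$. Write $u(z)$ for the label of the rigid resource and $v(z)$ for that of the soft one. Each label is non-negative, is at most its budget, and drops in every step by at least the amount of its resource consumed.

A step is *minor* if it leads to a non-empty belief inside a minor class of the chosen mode. There are at most $R=|M|n2^w$ such beliefs. Let $\nu(z)$ be the maximum number of minor steps that $C_0$ can make from $z$. By Prop. 1, $\nu(z)\le R$. Put
$$\Lambda=2n,\qquad \delta=\frac{\varepsilon B}{\Lambda(R+1)},\qquad \hat v(z)=v(z)+\delta\Lambda\,\nu(z)\le 2B .$$

The *trunk* of a reachable non-terminal state $z$ is the maximal sequence of non-terminal states that starts at $z$ and follows non-minor steps. It is unique and repeats no belief.

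Unfold $C_0$ into pairs $(z,y)$, where $y$ lies on the trunk of $z$. Such a pair has the belief, labels and choice of $y$. When $y$ moves to $y'$, the pair moves to $(y',y')$ if the step is minor, and to $(z,y')$ otherwise. The initial pair is $(z_0,z_0)$, where $z_0$ is initial in $C_0$. Updates are arbitrary once the belief is empty.

We now discard most of the pairs.

1. Give each $z$ an independent random *level* in $\{0,\dots,\Lambda\}$, with $\Pr[\text{level}\ge j]=2^{-j}$. The pair $(z,y)$ inherits the level of $z$.
2. Group the pairs into *buckets* by their belief and by $\lfloor\hat v/\delta\rfloor$. List each bucket in non-decreasing order of $u$, breaking ties independently of the levels.
3. *Keep* a pair if no earlier pair in its bucket has a strictly higher level.
4. *Redirect* every other pair to a pair of highest level among those earlier in its bucket. That pair is kept.

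The controller $C_1$ consists of the kept pairs. Redirection is applied to the initial pair and after every update.

**Proposition 2 (Correctness).** For every choice of levels, $C_1$ reaches the target within the rigid budget and consumes at most $(1+\varepsilon)B$ of the soft resource.

*Proof.* A redirection preserves the belief and does not increase $u$. So the rigid budget is respected on every prefix of a play. For the soft resource, consider
$$\Phi=\hat v+\delta(\Lambda-\text{level})\ \ge 0 .$$

- A redirection raises $\hat v$ by less than $\delta$ and raises the level by at least 1. It therefore does not increase $\Phi$.
- A non-minor step preserves the level and lowers $\hat v$ by at least the soft consumption.
- A minor step raises the second term by at most $\delta\Lambda$. It lowers $\nu$ by at least 1, so it lowers $\hat v$ by at least the soft consumption plus $\delta\Lambda$.

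The soft consumption on every prefix is thus at most the initial value of $\Phi$, which is at most $B+\delta\Lambda(R+1)=(1+\varepsilon)B$. One of the two resources is time, so every play terminates. ∎

**Proposition 3 (Size).** For some choice of levels, $C_1$ has size $O(|M|n^32^{n+w}/\varepsilon)$.

*Proof.* A trunk repeats no belief, so the pairs in one bucket have distinct first components. There are at most $4^n$ of them, and their levels are independent.

Fix $j<\Lambda$ and scan the pairs of level at least $j$ in bucket order. Each has level above $j$ with probability $1/2$. After the first that does, no pair of level $j$ is kept. So in expectation at most one pair of level $j$ is kept. The expected number of pairs of level $\Lambda$ is at most $4^n2^{-\Lambda}=1$.

A bucket therefore keeps at most $\Lambda+1$ pairs in expectation. There are at most $2^n(2B/\delta+1)=O(2^n\Lambda R/\varepsilon)$ buckets. ∎

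**Theorem 1.** Let $(k,c)$ be feasible in a system with $n$ states and width $w$.

(a) A controller of size at most $4^n$ meets $(k,c)$.

(b) For $0<\varepsilon\le1$, each of $(k,(1+\varepsilon)c)$ and $((1+\varepsilon)k,c)$ is met by a controller of size $O(|M|n^32^{n+w}/\varepsilon)$.

(c) If $1/\alpha+1/\beta\le1$, a controller of size at most $2^n$ meets $(\alpha k,\beta c)$.

*Proof.* Parts (a) and (b) are Prop. 1–3. For (c), give the choice $(a,m)$ the weight $1/(\alpha k)+g_m/(\beta c)$. Every play of $C_0$ has weight at most $1/\alpha+1/\beta\le1$. By Fact 1, a memoryless strategy on beliefs also reaches the target with weight at most 1. It meets $(\alpha k,\beta c)$. ∎

*Complexity.* The controller in (a) is computed in time $O^*(2^n\min(k,2^n))$, and the one in (c) in time $O^*(2^n)$. Part (b) starts from $C_0$, so it saves memory but not synthesis time.

## V. Lower Bounds on Controller Size

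We describe the hard systems as programs whose data are stored in the belief.

### A. Constructing a system from a program

**Definition 3 (Program).** A program has finitely many *cells* $X=X_0\mathbin{\dot\cup}X_1$, a finite set $Q$ of at least two *locations*, and finitely many instructions. A configuration $(q,U)$ consists of a location and a set $U\subseteq X$ of occupied cells. The initial configuration is $(q_{\rm init},\emptyset)$.

An instruction has a source $q$, a guard $\Gamma\subseteq X$, and an effect
$$U\mapsto U'=E\cup\bigcup_{x\in U}f(x),\qquad E,f(x)\subseteq X.$$
It is *plain* with one target $q'$, a *fork* with targets $q^0\ne q^1$, or a *halt*. It is *enabled* in $(q,U)$ if $U\cap\Gamma=\emptyset$. Unless stated otherwise, $\Gamma=E=\emptyset$ and $f(x)=\{x\}$.

Name the locations by strings of $r=\lceil\log|Q|\rceil$ bits. The one-sensor system of the program has the following states: the cells, $s_{\rm init}$, an absorbing trap $\bot$, an absorbing target $\star$, and *code states* $(i,j,e)\in\{0,1\}\times\{1,\dots,r\}\times\{0,1\}$. Put
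$$[q]_i=\{(i,j,q_j):1\le j\le r\}.$$
The sensor reads 1 exactly on $X_1$ and on the code states with $i=1$. Thus
$$n=|X|+4r+3,\qquad w\le|X_1|+2r.\tag{2}$$

The actions are the instructions. An instruction with source $q$ sends the following states to $\bot$: the cells in $\Gamma$, the code states outside $[q]_0\cup[q]_1$, and $s_{\rm init}$ if $q\ne q_{\rm init}$.

A halt sends all remaining non-absorbing states to $\star$. For a plain instruction put $J=E\cup[q']_0$, and for a fork put $J=E\cup[q^0]_0\cup[q^1]_1$. Each remaining cell $x$ has successor set $J\cup f(x)$. Every other remaining non-absorbing state has successor set $J$.

The beliefs $[q]_0\cup U$ and $[q]_1\cup U$ *represent* $(q,U)$, and $\{s_{\rm init}\}$ represents the initial configuration. A strategy is *winning* if it forces $\star$.

**Proposition 4 (Simulation).** At a belief representing $(q,U)$, a winning strategy chooses an enabled instruction, and it uses the sensor if that instruction is a fork. Enabled instructions act as follows.

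- A blind plain instruction leads to $(q',U')$.
- A sensed plain instruction can read 0, and then leads to $(q',U'\cap X_0)$.
- A sensed fork can read either $i\in\{0,1\}$, and then leads to $(q^i,U'\cap X_i)$.
- A halt ends the play.

*Proof.* A wrong source or an occupied guard sends some state of the belief to $\bot$. An enabled instruction other than a halt maps the belief onto $J\cup U'$, and the sensor splits this set as stated. After a blind fork the belief contains $[q^0]_0\cup[q^1]_1$. The source of the next instruction differs from $q^0$ or from $q^1$, so some run enters $\bot$. ∎

A play is *regular* if it reads 0 at every plain instruction. Our lower bounds use only regular plays.

**Proposition 5.** A winning controller uses no memory state twice on a regular play.

*Proof.* Otherwise, repeat the readings between the two occurrences forever. The controller repeats the same instructions, and none of them is a halt. The reading 1 is given only at forks, so by Prop. 4 all these readings remain possible. The resulting play never reaches the target. ∎

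A *counter* $P$ is a list of cells $p_0,p_1,\dots$ with value $\sum_{p_i\in U}2^i$. We use the following one-step commands.

- `skip` is a plain instruction that changes no cell.
- `load(P,e)` writes $e$ into an empty counter.
- `zero(P)` is a plain instruction with guard $P$.
- `dec(P)` offers one plain instruction for each $i$. It has guard $\{p_0,\dots,p_{i-1}\}$, vacates $p_i$, and occupies $p_0,\dots,p_{i-1}$. No enabled choice lowers the value by more than 1. If the value is positive, some choice lowers it by exactly 1.
- `pay` is a fork that changes no cell. On reading 0 the program continues. On reading 1 it goes to a location offering an unguarded halt.

The block `loop(P,e){body}` starts with `load(P,e)`. The strategy then repeatedly chooses between an *iteration* `dec(P); body` and leaving by `zero(P)`. Jumps take no steps. If neither the body nor sensing changes $P$, there are at least $e$ iterations.

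To prove feasibility we use *honest* strategies. They sense only at forks and always decrement by exactly 1. Reading 1 at a `pay` ends the play after one more free step, so it is never worse than reading 0. We ignore such plays in feasibility proofs.

**Example 1.** Take `loop(P,2^ℓ−1){}; halt`, with $\ell$ cells in $X_0$. It has $n=\ell+O(1)$ states. By Prop. 5, every winning controller has size at least $2^\ell=\Omega(2^n)$. After unreachable states are deleted, the width is 0.

### B. Constructing a hard system for exact control

Let `FAST` be `pay`, and let `SLOW` be `skip; skip`. Counting its decrement, a fast iteration takes 2 steps and forces cost 1. A slow iteration takes 3 steps and forces no cost. We write $p$ and $\sigma$ for the numbers of fast and slow iterations on a play. Since $2p+3\sigma=3(p+\sigma)-p$,
$$p+\sigma\ge2L,\quad p\le L,\quad 2p+3\sigma\le5L\quad\Longrightarrow\quad p=\sigma=L.\tag{3}$$

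Let $P$ have $\ell$ cells, all in $X_0$, and put $L=2^\ell-1$. The program $\mathcal E_\ell$ is:

1. For $i=0,\dots,\ell-1$: fork. On reading 0 run `loop(P,2^i){SLOW}`. On reading 1 run `loop(P,2^i){FAST}`.
2. `loop(P,L){}`.
3. `loop(P,L){FAST or SLOW, chosen by the strategy}; halt`.

Put $t_0=3\ell+L+5$, $k=t_0+5L$ and $c=\ell+L$. Here $t_0$ counts the steps of an honest play outside fast and slow iterations.

**Proposition 6.** In $\mathcal E_\ell$ the pair $(k,c)$ is feasible, and every controller meeting it has size greater than $4^\ell$.

*Proof.* An honest play has $x$ fast and $L-x$ slow iterations in line 1, for some $x$. Choosing $L-x$ fast and $x$ slow iterations in line 3 meets $(k,c)$.

Now take any controller meeting $(k,c)$. For $0\le x\le L$, let $\rho_x$ be the play in which the $\ell$ forks that select the loops of line 1 read the bits of $x$, and all other readings are 0. On this play $p+\sigma\ge2L$. Its cost is at least $\ell+p$, and its length is at least $t_0+2p+3\sigma$.

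By (3), all these bounds are tight. So every loop has its minimum number of iterations, and the sensor is used only at forks. In particular, it is not used in line 2 and is used exactly $L-x$ times in line 3.

By Prop. 5, line 2 of $\rho_x$ uses $L+2$ distinct memory states. Started in any of them and fed zeros, the controller senses exactly $L-x$ times before it halts. These sets of memory states are therefore disjoint for different $x$. The size is at least $(L+1)(L+2)>4^\ell$. ∎

### C. Constructing a hard system for approximate control

Fix $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$. By Theorem 1(b), a hard system must have large width, so we store data in both sensor classes. An unrequested use of the sensor can then erase a counter, and a controller with slack can afford many such uses. The construction must tolerate this.

Choose $\lambda\in(0,1)$ and $\eta>0$ with $\max\{\alpha\lambda,\beta(1-\lambda)\}<1-3\eta$. Then choose positive integers $K,D,H$, in this order, such that
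$$\beta\big(1+(1-\lambda)K\big)\le(1-3\eta)K,\qquad K\le\eta D,\qquad \alpha(\lambda H+D+1)\le(1-\eta)H-K.\tag{4}$$

Let $\ell\ge h$, $L=2^h-1$ and $N=2^\ell$. There are two disjoint counters. The counter $P$ has $h$ cells in $X_0$. The counter $Y$ has $\ell$ cells, of which $h$ form $X_1$. We define the following blocks.

- `WAIT` is `loop(Y,N−2){}`. It leaves $Y$ empty and takes $N$ steps when played honestly. An execution is *full* if it does not use the sensor. A full execution takes at least $N$ steps.
- `TOSS` starts with a fork that copies $P$ into $X_1$ and also keeps $P$. After reading 0, only the original survives, and a `skip` follows. After reading 1, only the copy survives, and a plain instruction moves it back into $P$. Either way, after two steps $P$ is restored and $Y$ is empty.
- The body $B_0$ is $H$ consecutive `WAIT`s. The body $B_1$ is $K$ consecutive `pay`s.

The program $\mathcal A_{h,\ell}$ starts with `load(P,L)`. The strategy then repeatedly chooses between two options.

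- *Play a round:* `dec(P)`, then $D$ `WAIT`s, then `TOSS`, then $B_i$, where $i$ is the reading of the toss.
- *Commit to $i\in\{0,1\}$:* take a `skip` to a final loop, which repeats `dec(P)`; $B_i$ until it is left by `zero(P)`. Then halt.

Put $L_0=\lceil\lambda L\rceil$, $L_1=L-L_0$, and
$$k=4+L_0HN+L(3+DN+K),\qquad c=L+KL_1 .$$

**Proposition 7.** For all sufficiently large $h$ and all $\ell\ge h$, the pair $(k,c)$ is feasible in $\mathcal A_{h,\ell}$, and every controller meeting $(\alpha k,\beta c)$ has size at least $\lfloor\eta L\rfloor\cdot\eta L\cdot N$.

*Proof.* For feasibility, play rounds honestly until some body $B_i$ has been executed $L_i$ times, and then commit to $1-i$. This executes exactly $L_0$ bodies $B_0$ and $L_1$ bodies $B_1$, with at most $L$ rounds. It meets $(k,c)$.

Fix a controller meeting $(\alpha k,\beta c)$. Call a play *proper* if it reads 1 only at the fork of `TOSS`. On a proper play only decrements lower $P$, so at least $L$ bodies are executed. By (4), $\beta c\le(1-3\eta)KL$, so the sensor is used fewer than $KL$ times. For large $h$ we also have $k<(\lambda H+D+1)LN$. Every proper play therefore has three properties.

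(i) *It executes $B_1$ at most $(1-3\eta)L$ times.* Each execution costs $K$.

(ii) *It executes $B_1$ more than $\eta L$ times.* Otherwise it executes $B_0$ at least $(1-\eta)L$ times. It then contains at least $((1-\eta)H-K)L$ full `WAIT`s, and by (4) its length exceeds $\alpha k$.

(iii) *At most $\eta L$ of its rounds have no full `WAIT` before the toss.* Each such round uses the sensor at least $D$ times.

A *toss state* is a memory state that chooses the fork of `TOSS` on some proper play. It is *heavy* if, on some proper play, it does so after a full `WAIT` of the same round.

Let $z$ be heavy. By Prop. 5, that `WAIT` uses at least $N$ memory states. From each of them, on reading zeros, the first state that chooses the fork of `TOSS` is $z$. These sets are therefore disjoint for different heavy states. It remains to show that there are at least $\lfloor\eta L\rfloor\cdot\eta L$ heavy states.

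Suppose there are fewer. For a toss state $z$, let $\mathrm{lo}(z)$ be the least number of executions of $B_1$ that precede an occurrence of $z$ on a proper play. By averaging, there is $x\in\{1,\dots,\lfloor\eta L\rfloor\}$ such that fewer than $\eta L$ heavy states have $\mathrm{lo}(z)=x$. Let $\rho$ be the proper play that, at each toss state $z$, reads
$$i(z)=\begin{cases}1&\text{if }\mathrm{lo}(z)<x,\\0&\text{otherwise.}\end{cases}$$

We will use *splicing*. Take a proper prefix ending in $z$ that attains $\mathrm{lo}(z)$, and continue it with the readings that $\rho$ has from $z$ onward. From $z$, the controller issues the same instructions as on $\rho$. By Prop. 4 the result is again a proper play.

We claim that
$$\mathrm{lo}(z)+i(z)\le x\quad\text{at every toss state $z$ of }\rho.\tag{5}$$
The first toss state has $\mathrm{lo}=0$. If $z'$ is the next toss state after $z$, splicing at $z$ gives $\mathrm{lo}(z')\le\mathrm{lo}(z)+i(z)\le x$. The definition of $i(z')$ then gives (5) for $z'$.

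By (5), a toss of $\rho$ reads 0 only at states with $\mathrm{lo}=x$. These states are distinct by Prop. 5. Fewer than $\eta L$ of them are heavy, and by (iii) at most $\eta L$ are not. So fewer than $2\eta L$ tosses read 0.

The play $\rho$ must eventually commit. There are three cases.

- If it commits to 1, it executes $B_1$ more than $(1-2\eta)L$ times, contradicting (i).
- If it commits to 0 before any toss, it contradicts (ii).
- If it commits to 0 after a toss, splice at its last toss state $z$. The resulting play executes $B_1$ exactly $\mathrm{lo}(z)+i(z)\le x\le\eta L$ times, contradicting (ii). ∎

**Theorem 2.** Each of the following holds for all sufficiently large $n$, for some one-sensor system with $n$ states and $O(n^2)$ actions and some feasible pair $(k,c)$.

(a) The width is $O(\log n)$, and every controller meeting $(k,c)$ has size $\Omega(4^n/n^8)$.

(b) For given $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$ and any given integer $0\le w\le n/2$, the width is at most $w$, and every controller meeting $(\alpha k,\beta c)$ has size $\Omega(2^{n+w})$. The constants depend only on $\alpha$ and $\beta$.

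(c) The width is 0, and every winning controller has size $\Omega(2^n)$.

*Proof.* We may pad a system with unreachable states that read 0. Part (c) is Ex. 1.

For (a), the program $\mathcal E_\ell$ has $O(\ell)$ locations and $O(\ell^2)$ instructions. By (2), its width is $O(\log\ell)$ and we can take $\ell=n-4\log n-O(1)$. Apply Prop. 6.

For (b), the program $\mathcal A_{h,\ell}$ has a constant number of locations, so $n_0=4r+3$ is constant. If $w$ is below a suitable constant, use (c). Otherwise take $h=w-n_0$ and $\ell=n-w\ge h$. By (2), the system has $n$ states and width at most $w$. Prop. 7 gives size $\Omega(2^{2h+\ell})=\Omega(2^{n+w})$. ∎

Theorems 1 and 2 together give the table in Sec. I.

## VI. Lower Bound on Synthesis Time

We use SETH [8] in the following form, which follows from it by the sparsification lemma [9]. For every $\xi>0$ there is a constant $\Delta$ such that satisfiability of CNF formulas with $n'$ variables and at most $\Delta n'$ clauses cannot be decided in time $O(2^{(1-\xi)n'})$.

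### A. Constructing the system

Let $\psi$ have clauses $1,\dots,d$ and variables $x_0,\dots,x_{h-1},y_0,\dots,y_{\ell-1}$, where $1\le h\le\ell$. The assignment $y$ will be stored in the belief, and the assignment $x$ in the remaining budgets.

Take one counter $P$ of $\ell$ cells in $X_0$, and put $L=2^h-1$. To *assert* a literal on $x_i$ or $y_i$ is to execute one plain instruction. For a negative literal, it has guard $\{p_i\}$. For a positive literal, it occupies $p_i$. Thus an assertion is enabled and leaves $P$ unchanged exactly when the content of $P$ satisfies the literal.

The program $\mathcal S_\psi$ is as follows.

1. `loop(P,L){FAST or SLOW}`.
2. For $i=0,\dots,\ell-1$, either skip or occupy $p_i$. The location records the number $e$ of occupied cells and retains it for line 4.
3. For $j=1,\dots,d$, choose one of two options. Either assert a $y$-literal of clause $j$ and `pay`, or skip and fork. On reading 0 this fork continues, and on reading 1 it jumps to *Test $j$*.
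4. Repeat $e$ times: vacate one cell chosen by the strategy. Then `zero(P); halt`.

*Test $j$.* Execute $\ell$ skips and $d-j$ copies of `skip; pay`. Then `load(P,L)` and perform any number of fast iterations. Assert an $x$-literal of clause $j$. Perform slow iterations until `zero(P)`, and halt. If clause $j$ has no $x$-literal, no assertion is offered.

A play that completes a test makes $t_0=2\ell+2d+6$ steps and $d$ forks outside fast and slow iterations. Put $k=t_0+5L$ and $c=d+L$.

**Proposition 8 (Correctness).** The pair $(k,c)$ is feasible in $\mathcal S_\psi$ if and only if $\psi$ is satisfiable.

*Proof.* Let $(x,y)$ satisfy $\psi$, and view $x$ as an integer in $[0,L]$. Play honestly, with $x$ fast iterations in line 1, and write $y$ in line 2. In line 3, assert a true $y$-literal if the clause has one, and take the second option otherwise.

In a test, perform $L-x$ fast iterations, so that $P$ holds $x$. Assert a true $x$-literal and finish with $x$ slow iterations. Such a play has length $k$ and cost $c$. The play through line 4 vacates the cells of $y$. It has length at most $3L+2\ell+2d+4\le k$ and cost at most $c$.

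Conversely, fix a strategy meeting $(k,c)$, and let $\rho$ be its play with all readings 0. Let $x$ be the number of fast iterations in line 1 of $\rho$, and let $y$ be the content of $P$ after line 2. Line 3 vacates no cell, and line 4 empties $P$ with $e=|y|$ removals. So no assertion in line 3 changes $P$, and every literal asserted there is true under $y$.

Let $j$ be any remaining clause. Consider the play that follows $\rho$, reads 1 at the fork leading to Test $j$, and reads 0 afterwards. Line 1 and the test each have at least $L$ iterations, since an assertion cannot lower $P$. The budgets give $p\le L$ and $2p+3\sigma\le5L$.

By (3), the test has exactly $L$ iterations, of which $L-x$ are fast. In particular $x\le L$. The test takes $P$ from $L$ to 0, so each decrement lowers $P$ by exactly 1 and the assertion changes nothing. At the assertion, $P$ holds $L-(L-x)=x$. Hence $x$ satisfies clause $j$. ∎

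### B. Choosing the parameters

**Theorem 3.** Assume SETH, and fix $0<\kappa\le1$ and $0<\varepsilon<1$. No algorithm decides feasibility in time $O^*(2^{(1+\kappa-\varepsilon)n})$ on all instances with $k\le2^{\kappa n}$. This holds even for one-sensor systems with polynomially many actions and width $O(\log n)$.

*Proof.* Given a formula with $n'$ variables and $O(n')$ clauses, take $\ell=\lceil n'/(1+\kappa)\rceil$ and $h=n'-\ell\le\kappa\ell$. The program has between $\ell$ and $O(\ell^2)$ locations and has $O(\ell^3)$ instructions. Its system is built in polynomial time.

By (2), $n=\ell+\Theta(\log\ell)$ and the width is $O(\log n)$. For large $n'$,
$$k\le5\cdot2^{\kappa\ell}+O(\ell)\le2^{\kappa n}.$$
By Prop. 8, the assumed algorithm would decide satisfiability in time $O^*(2^{(1-\varepsilon/(1+\kappa))n'})$. The saving in the exponent does not depend on the clause density, which contradicts SETH. ∎

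*Complexity.* Recurrence (1) decides these instances in time $O^*(2^{(1+\kappa)n})$, so the exponent is tight under SETH. In particular, the bounded problem then has no $O^*((4-\varepsilon)^n)$ algorithm, whereas the unbounded problem is solved in time $O^*(2^n)$.

## VII. Case Studies

**Strategies that depend only on the belief.** Alg. 2 of [16] stores one choice for each belief, and Theorem 2 of [16] states that the resulting strategy solves the bounded problem. No strategy of this form does so for $\mathcal E_1$, where $(k,c)=(14,2)$ is feasible.

Played honestly, line 1 takes either 6 steps at cost 1, or 5 steps at cost 2. Both plays end in the same belief. The rest takes either 8 steps at cost 1, or 9 steps at cost 0. By the proof of Prop. 6, the two plays must continue differently.

The values computed in [16] are unaffected, and adding a counter as in Sec. IV-A repairs the strategy. By Theorem 2(a), no substantially smaller repair exists. In the worst case, an optimal strategy needs $\Omega(2^n/n^8)$ memory values in addition to the belief.

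**Full disclosure.** Suppose that, as in [3], the objective is reachability and the only paid mode reveals the state. Every paid step then ends in a singleton belief or in $\emptyset$. By Prop. 1, $n$ paid steps suffice on every play.

Add the number of remaining payments to the belief, and minimize time by Fact 1. This decides feasibility in time $O^*(2^n)$ and gives an exact controller of size at most $(n+1)2^n$. The squaring is therefore caused by the partial paid observations that [16] allows, and one bit of such observation is enough.

## VIII. Conclusion and Future Work

For systems with polynomially many modes, a deadline raises the worst-case size of an optimal controller from $2^n$ to $4^n$, up to polynomial factors. Under SETH it does the same to the synthesis time. Any fixed slack in either resource reduces the size to at most $2^{3n/2}$, again up to polynomial factors, and the exponent stays there until $1/\alpha+1/\beta\le1$.

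Two questions remain open. We do not know whether the controllers of Theorem 1(b) can be found in time close to their size, without first solving the exact problem. We also have not determined whether the same exponents hold for a constant number of actions.
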